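# Overapproximation and small random forcing make the Dynamically Orthogonal equations nearly optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general error bounds for the Dynamically Orthogonal (DO) equations, or dynamical low-rank approximation, either deteriorate with small singular values or assume that the dynamics are almost tangent to the low-rank manifold. We remove both restrictions by overapproximating the rank and adding a small random forcing. We consider an $m\times n$ matrix differential equation on a unit time interval. Its solution is analytic in time and stays within a small distance $\varepsilon$ of rank $k$ in the nuclear norm. Near this solution, the right-hand side has bounded, Lipschitz derivatives in the nuclear norm and is Lipschitz in the Frobenius norm. The forcing is explicit and has any amplitude $0<\delta\le\varepsilon$. Let the working rank exceed a fixed polynomial in $k$, the regularity constants, and $\log(mn/(\delta\beta))$. We prove that, from every initial value of that rank with error at most $\varepsilon$, the DO solution exists and has error $\mathcal O(\varepsilon\log^2(1/\varepsilon))$ with probability at least $1-\beta$. Without the forcing, this is false at every rank. The result extends to finite smoothness in time and to Schatten $q$-norms with $1\le q<2$. The proof does not cover $q=2$.

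**Key words.** Dynamical low-rank approximation, DO equations, quasi-optimality, smoothed analysis, fixed-rank matrix manifold

**AMS subject classifications.** 65F55, 65L70, 65C20, 15A23, 53B21

## 1. Introduction

The state of a large simulation is often close to a matrix of low rank, and one would like to compute that matrix without forming the state. Let $\mathfrak X(t)\in\mathbb R^{m\times n}$ solve
$$\dot{\mathfrak X}=\mathscr L(\mathfrak X,t),\qquad 0\le t\le1. \tag{1.1}$$
The dynamical low-rank approximation [13] projects the right-hand side onto the tangent space of the manifold $\mathscr M_r$ of rank-$r$ matrices:
$$\dot X=\mathscr P_{\mathcal T_X\mathscr M_r}\mathscr L(X,t). \tag{1.2}$$
Writing $X=UZ^T$ with orthonormal modes $U$ and $U^T\dot U=0$ gives the Dynamically Orthogonal (DO) equations [17, 9],
$$\dot U=(I-UU^T)\mathscr L\,Z(Z^TZ)^{-1},\qquad \dot Z=\mathscr L^TU .$$

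Charous and Lermusiaux [5] integrate these equations with stable Dynamically Orthogonal Runge–Kutta (DORK) schemes. Their target is the best low-rank approximation of $\mathfrak X(t)$, and their convergence statement presupposes that $X$ remains near $\mathfrak X$. In their rank-discovery experiment, they point out spurious stationary points, and they find that the error collapses once the working rank reaches or exceeds the true one. This raises a question about the evolution itself. If $\mathfrak X$ is nearly of low rank and the working rank is generous, does the DO solution stay near $\mathfrak X$?

Two kinds of general error bounds are available. The first compares $X$ with the best approximation, but its constants grow exponentially in the inverse of the $r$th singular value or of a singular value gap [13, 9]. Overapproximation makes these bounds worse. The second kind is robust to small singular values [12, 6], now also for high-order integrators [22]. It assumes that the normal component of $\mathscr L$ is small at all nearby rank-$r$ matrices. Low-rank approximability of $\mathfrak X$ does not imply this assumption, and projected dynamics can fail to converge as the rank grows [7].

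Other work replaces (1.2) by algorithms that use the normal component explicitly. Examples are randomized Runge–Kutta methods [15], iterative thresholding [3], and rank-controlled step truncation [8]. The last two have both error and rank bounds, with rank overheads polynomial in the inverse step size. As the discussion in [8] makes clear, comparable guarantees have been lacking for the projected dynamics.

In this paper, we bound the error of (1.2) by the best rank-$k$ approximation error of $\mathfrak X$, with no hypothesis on normal components, small singular values, or gaps. We require four things instead:

- The solution is well approximated by polynomials in time.
- The right-hand side is regular in a norm such as the nuclear norm, and Lipschitz in the Frobenius norm.
- The rank $r$ is polynomially larger than $k$.
- A small random forcing is added to $\mathscr L$.

The matrix dimensions and the forcing amplitude enter the rank requirement only through a logarithm. The result is thus a smoothed analysis in the sense of Spielman and Teng [18]. We know of no earlier bound of this kind for (1.2).

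The mechanism is that a weakly occupied mode turns rapidly toward a missing direction. This has been observed in quantum dynamics [16], and almost sure escape from spurious equilibria is known for certain gradient flows [9, 11]. We need a quantitative version for general dynamics. It must also withstand the feedback of the error through $\mathscr L$, and this is where overapproximation is used.

In section 2 we state the result. Section 3 treats the curvature of $\mathscr M_r$ and existence of solutions. In section 4 we show that the solution rarely stalls while the normal component is large. Section 5 gives an energy estimate for the remaining times. We combine the two in section 6 and conclude in section 7.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_2,\ \Vert\cdot\Vert_*$ | Frobenius, spectral, and nuclear norms |
| $\lvert\cdot\rvert$ | Unitarily invariant norm in which errors are measured |
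| $X^+$ | Moore–Penrose pseudoinverse |
| $P,\ Q$ | Projections $I-XX^+$ and $I-X^+X$ |
| $F$ | Forced right-hand side along the DO solution |
| $N$ | Normal component $PFQ$ |
| $\sigma,\ \nu,\ \lambda$ | $\sigma_r(X)$, $\Vert N\Vert_2$, and $\nu/\sigma$ |

*Table 1. Notation.*

## 2. Randomly forced DO equations

### 2.1. Derivation

Fix $1\le r<\min(m,n)$ and a unitarily invariant norm with $|uv^T|=1$ for unit vectors $u,v$. Then $\|M\|_2\le|M|\le\|M\|_*$ and $|SMS'|\le\|S\|_2|M|\,\|S'\|_2$; see [4]. Let $c_r\ge1$ be the least constant such that
$$\sigma_1(M)+\dots+\sigma_r(M)\le c_r|M|\quad\text{for all }M. \tag{2.1}$$
For the Schatten $q$-norm, $c_r=r^{1-1/q}$. In particular, $c_r=1$ for the nuclear norm.

**Assumption 2.1.** The map $\mathscr L$ is continuously differentiable, with derivative $\mathscr L_X$ in its first argument. There are $B\ge1$ and $0\le L\le B$ such that, for all $t$, all $M$, and all $X,X'$ within $|\cdot|$-distance one of $\mathfrak X(t)$,
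$$\begin{gathered}
|\mathfrak X(t)|,\ |\mathscr L(X,t)|,\ |\partial_t\mathscr L(X,t)|\le B,\\
|\mathscr L_X(X,t)M|\le L|M|,\qquad \|\mathscr L_X(X,t)M\|\le B\|M\|,\\
|\mathscr L_X(X,t)M-\mathscr L_X(X',t)M|\le B|X-X'|\,|M|,\\
|\partial_t\mathscr L(X,t)-\partial_t\mathscr L(X',t)|\le B|X-X'|.
\end{gathered}$$

**Assumption 2.2.** There are integers $k,p\ge1$, a number $0<\varepsilon\le1$, and a matrix polynomial $A_0$ of degree at most $p$ such that, for all $t\in[0,1]$,
$$\min_{\operatorname{rank}M\le k}|\mathfrak X(t)-M|\le\varepsilon,\qquad |\partial_t^j(\mathfrak X-A_0)(t)|\le\varepsilon\quad(j=0,1,2).$$

Next we construct the forcing. Let $\phi(x)=\max(0,\min(x,1-x))$, and let $G_{lj}$ be independent matrices, uniformly distributed in the Frobenius unit ball. For $0<\delta\le\varepsilon$, set
$$G(t)=\frac{\delta}{\sqrt{mn}}\sum_{l\ge1}4^{-l}\sum_{j=0}^{2^l-1}\phi(2^lt-j)\,G_{lj}. \tag{2.2}$$
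At any time, at most one term per level is nonzero. Hence every realization is Lipschitz, with $|G|\le\delta$ and $|\dot G|\le\delta$. The forcing does not depend on the state. We apply (1.2) to $\mathscr L+G$:
$$\dot X=F-N,\qquad F=\mathscr L(X,t)+G(t),\qquad N=PFQ,\qquad X(0)=X_0\in\mathscr M_r. \tag{2.3}$$
Errors are always measured against the solution $\mathfrak X$ of the unforced system (1.1).

### 2.2. Main result

**Theorem 2.3.** *There is an absolute constant $C_*$ with the following property. Let Assumptions 2.1 and 2.2 hold, let $0<\beta<1$, and suppose that*
$$r\ge c_r^2\,\Lambda^{C_*},\qquad \Lambda=2Bkp\,\log\frac{mn}{\delta\beta}. \tag{2.4}$$
*Fix any $X_0\in\mathscr M_r$ for which the right-hand side of (2.5) is at most $1/2$ at $t=1$. Then, with probability at least $1-\beta$, equation (2.3) has a solution in $\mathscr M_r$ on $[0,1]$, and*
$$|X(t)-\mathfrak X(t)|\le C_*e^{Lt}\big(|X_0-\mathfrak X(0)|+p\log(2p)\,\varepsilon\big),\qquad0\le t\le1. \tag{2.5}$$

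**Corollary 2.4.** *Let Assumption 2.1 hold in a Schatten $q$-norm with $1\le q<2$. Suppose that $\mathfrak X$ extends analytically to a complex neighborhood $\mathcal U$ of $[0,1]$, with real and imaginary parts of norm at most $B$. Suppose also that $\mathfrak X(t)$ is within $\varepsilon\le1$ of rank $k$ on $[0,1]$, and that $|X_0-\mathfrak X(0)|\le\varepsilon$. There are an absolute constant $C$ and a constant $C_{\mathcal U}$, depending only on $\mathcal U$, such that if*
$$r^{2/q-1}\ge\Big(C_{\mathcal U}Bk\log\frac{mn}{\delta\beta}\Big)^{C},$$
*then, with probability at least $1-\beta$,*
$$\max_{0\le t\le1}|X(t)-\mathfrak X(t)|\le C_{\mathcal U}\,e^{L}\,\varepsilon\log^2(2B/\varepsilon),$$
*provided that this bound is at most $1/2$.*

*Proof.* The Chebyshev coefficients of $\mathfrak X$ decay geometrically; apply [19, Thm. 8.1] to linear functionals of $\mathfrak X$. The truncated series and its first two derivatives therefore converge geometrically. Thus Assumption 2.2 holds with $p\le C_{\mathcal U}\log(2B/\varepsilon)$. Apply Theorem 2.3, using $r/c_r^2=r^{2/q-1}$ and $\delta\le\varepsilon$. ∎

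These norms dominate the Frobenius norm, so the corollary also bounds the Frobenius error.

### 2.3. Illustration

Assumption 2.1 holds in every unitarily invariant norm for finite sums of smooth sources and terms $S(t)XS'(t)$ with smooth coefficients. One may add Riccati terms $XSX$ and entrywise products such as $X\circ X$, since $|X\circ M|\le\|X\|_2|M|$ [10].

The forcing cannot be omitted, even for constant dynamics. Use the nuclear norm and take
$$\mathscr L=e_1e_1^T,\qquad X_0=\mathfrak X(0)=\frac\varepsilon r\sum_{j=2}^{r+1}e_je_j^T .$$
The assumptions hold with $k=p=1$, $L=0$, and $B=2$. Because $\mathscr L$ is normal at $X_0$, the unforced DO solution never moves. Its error at $t=1$ equals one, for every $r$ and every $\varepsilon$. With forcing of amplitude $\delta=\varepsilon^{100}$, say, Theorem 2.3 gives error $\mathcal O(\varepsilon)$ at a rank polylogarithmic in $mn/(\varepsilon\beta)$.

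In the proofs, $C$ denotes absolute constants, and $a\lesssim b$ means $a\le\Lambda^Cb$. The symbol $\lesssim$ never hides a power of $r$.

## 3. Curvature and existence

### 3.1. Derivation

Let $T^*$ be the supremum of the times $T\le1$ such that (2.3) has a solution on $[0,T]$ with $|X-\mathfrak X|<1$. Before $T^*$, we have $\|X\|_2\le2B$ and $|F|\le2B$.

For $X,X'\in\mathscr M_r$, put $D=X'-X$ and mark quantities belonging to $X'$ with a prime. From $PX=XQ=0$ and $P'X'=X'Q'=0$, we obtain
$$\begin{aligned}
P'&=P'(P-DX^+),& Q'&=(Q-X^+D)Q',\\
P(I-P')&=PDX'^+,& (I-Q')Q&=X'^+DQ .
\end{aligned}\tag{3.1}$$
We also use the standard identities [20]
$$\begin{aligned}
P-P'&=PDX'^++(P'DX^+)^T,\\
X'^+-X^+&=-X'^+DX^++X'^+X'^{+T}D^TP+Q'D^TX^{+T}X^+,
\end{aligned}\tag{3.2}$$
and the analogue of the first for $Q-Q'$. Define
$$K_1=PFX^+,\quad K_2=X^+FQ,\quad K_3=X^+FX^+,\quad \kappa=\|K_1\|+\|K_2\|+\sigma\|K_3\|+B .$$
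Passing to the limit in (3.2) along a solution gives
$$\dot P=-K_1-K_1^T,\qquad\dot Q=-K_2-K_2^T,\qquad \Big\|\frac d{dt}X^+\Big\|\le\frac\kappa\sigma,\qquad\Big|\frac d{dt}\log\sigma\Big|\le\kappa . \tag{3.3}$$

The curvature of $\mathscr M_r$ in the direction $N$ is described by the Weingarten map [9],
$$WD=ND^TX^{+T}+X^{+T}D^TN .$$
Its two terms are adjoint to each other, so $W$ is symmetric. It exchanges the blocks $PD(I-Q)$ and $(I-P)DQ$ and annihilates the other two. Hence $W$ has zero trace and operator norm at most $\lambda=\nu/\sigma$.

Let $u,v$ be the $r$th singular vectors of $X$. Let $y,z$ be leading singular vectors of $N$, chosen in the ranges of $P,Q$. Then
$$\xi=(yv^T+uz^T)/\sqrt2 \tag{3.4}$$
is a unit tangent vector with $W\xi=\lambda\xi$. Consequently,
$$\|W\|_{\rm op}=\lambda,\qquad\|\dot W\|_{\rm op}\le2(\|\dot N\|_2+\kappa\nu)/\sigma . \tag{3.5}$$

Expanding with (3.1) gives the exact formula
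$$\begin{aligned}N-P'FQ'={}&X'^{+T}D^TN+ND^TX'^{+T}-X'^{+T}D^TND^TX'^{+T}\\&+P'(DK_2+K_1D-DK_3D)Q'.\end{aligned} \tag{3.6}$$
If $X$ and $X'$ solve (2.3) with the same forcing, then
$$\dot D=\mathscr P_{\mathcal T_{X'}\mathscr M_r}(F'-F)+N-P'FQ'.$$
Suppose that both remain within distance one of $\mathfrak X$ and that $\|D\|\le\sigma/2$. Then (3.2) and (3.6) yield
$$\|\dot D-WD\|\le C\big(\kappa+\lambda\|D\|/\sigma\big)\|D\| . \tag{3.7}$$

### 3.2. Analysis

The vanishing of $\operatorname{tr}W$ expresses that $\mathscr M_r$ is a minimal submanifold [14]. It allows us to use the classical argument that flows with controlled volume distortion avoid thin sets; compare [2].

**Lemma 3.1.** *Almost surely, $\inf_{t<T^*}\sigma(t)>0$.*

*Proof.* Take $h=2^{-l}$ so small that $h<T^*$ for every realization, and condition on all coefficients except $G_{l0}$. By the variational equation, the derivative of $X(h)$ with respect to $G_{l0}$, in a unit direction $M\in\mathcal T_{X_0}\mathscr M_r$, is
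$$\frac{\delta h^3}{4\sqrt{mn}}\,\big(M+\mathcal O(h)\big).$$
Here the implied constant may depend on $X_0$ and the problem data. For small $h$, the map $G_{l0}\mapsto X(h)$ is therefore a submersion. So $X(h)$ has a density with respect to volume on $\mathscr M_r$. After time $h$, the equation does not involve $G_{l0}$.

To first order in $D$, the last term of (3.6) is normal. The divergence of (2.3) on $\mathscr M_r$ is thus the tangential trace of $\mathscr L_X$ plus $\operatorname{tr}W=0$. It is bounded in modulus by $mnB$.

In the DO gauge, the parameterization $X=UZ^T$ has Jacobian $\det(Z^TZ)^{(m-r)/2}$. This is $\mathcal O(s)$ when $Z$ is bounded and $\sigma_r(Z)\le s$, and the measure of the set of such $Z$ tends to zero with $s$. Hence
$$v(s):=\operatorname{vol}\{X\in\mathscr M_r:\ \|X\|_2\le2B,\ \sigma_r(X)\le s\}=o(s).$$

We have $|\dot\sigma|\le4B$. So a trajectory with $\inf\sigma=0$ has $\sigma\le s$ at one of the times $h+js/(8B)<T^*$. The values $X(h)$ leading to such a trajectory have volume at most $(1+8B/s)e^{mnB}v(s)$. Let $s\to0$. ∎

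## 4. Instability of stalled solutions

### 4.1. Derivation

By (3.7), a perturbation along $\xi$ grows at rate $\lambda$, provided that the geometry does not change first. We measure such changes by the *activity*
$$f=\sigma\kappa^2+\big(\|\dot N\|_2-\kappa\nu\big)_+ .$$
Define the logarithmic weight
$$\ell(x)=\log\frac{C_1B^2mn}{\delta\beta x},\qquad0<x\le2B .$$
We use absolute constants $\theta$, $\eta$, and $C_1$, chosen in this order, with $\theta$ small, $\eta$ much smaller, and $C_1$ large. In particular, $\ell\ge5$.

A subscript $a$ denotes evaluation at time $a$. Suppose that $\nu_a>0$, and put $\Theta_a=200\,\ell(\sigma_a)$. We call $[a,b]\subset[0,T^*)$ *quiet* if
$$b-a\le\Theta_a/\lambda_a\qquad\text{and}\qquad\int_a^bf\,dt\le\eta^2\nu_a/\Theta_a .$$
We call $a$ a *stalling time* if the whole interval $[a,a+\Theta_a/\lambda_a]$ is quiet. Let $\mathcal S$ be the set of stalling times.

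### 4.2. Analysis

**Lemma 4.1.** *On a quiet interval $[a,b]$, we have $\sigma_a/2\le\sigma\le2\sigma_a$ and $\nu\le2\nu_a$. Moreover,*
$$\int_a^b\kappa\le2\eta,\qquad\int_a^b\kappa^2\le2\eta^2\lambda_a,\qquad\int_a^b\|\dot P\|\le4\eta,\qquad\int_a^b\|\dot W\|_{\rm op}\le C\eta\lambda_a .$$

*Proof.* As long as $\sigma\ge\sigma_a/2$, we have $\int\kappa^2\le2\eta^2\lambda_a/\Theta_a$. Cauchy–Schwarz gives $\int\kappa\le2\eta$, and (3.3) gives $|\log(\sigma/\sigma_a)|\le2\eta$. By continuity, these bounds hold on all of $[a,b]$.

Next, $\int\|\dot N\|_2\le\eta^2\nu_a+2\eta\max\nu$. Hence $\max\nu\le2\nu_a$ and $\int\|\dot N\|_2\le5\eta\nu_a$. The remaining bounds follow from (3.3) and (3.5). ∎

We now show that two solutions separated in the unstable direction cannot both stall. The spectrum of $W$ need not have a gap, so we use the logarithmic convexity method of Agmon and Nirenberg [1].

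**Lemma 4.2.** *Let $X,X'$ solve (2.3) with the same forcing from time $a$ on. Suppose that $a$ is a stalling time for both, labeled so that the interval of $X$ is no longer than that of $X'$. If*
$$\|D_a\|\le\eta\sigma_a\qquad\text{and}\qquad\langle D_a,W_aD_a\rangle\ge\tfrac34\lambda_a\|D_a\|^2,$$
*then $\|D_a\|\le\sigma_ae^{-\Theta_a/4}$.*

*Proof.* Suppose not. By uniqueness, $D$ never vanishes. Put
$$\Psi=D/\|D\|,\qquad\rho=\langle\Psi,W\Psi\rangle,\qquad R=(\dot D-WD)/\|D\| .$$
Differentiation gives $\frac d{dt}\log\|D\|=\rho+\langle\Psi,R\rangle$ and
$$\dot\rho=\langle\Psi,\dot W\Psi\rangle+2\|(W-\rho)\Psi\|^2+2\langle(W-\rho)\Psi,R\rangle\ge-\|\dot W\|_{\rm op}-\tfrac12\|R\|^2. \tag{4.1}$$

Let $b=a+\Theta_a/\lambda_a$. Let $t_1$ be the first time in $[a,b]$ at which $\rho=\lambda_a/2$ or $\|D\|=\theta\sigma_a$, and set $t_1=b$ if there is none. On $[a,t_1]$, Lemma 4.1 and (3.7) give
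$$\|R\|\le C(\kappa+\lambda_a\|D\|/\sigma_a).$$
For small $\theta$, it follows that $\frac d{dt}\log\|D\|\ge\lambda_a/4-C\kappa$. Therefore
$$\|D(t)\|\le2\theta\sigma_a\,e^{-\lambda_a(t_1-t)/4},\qquad a\le t\le t_1. \tag{4.2}$$
Taking $t=a$ shows that $t_1<b$.

By (4.2), $\int_a^{t_1}\|R\|^2\le C(\eta^2+\theta^2)\lambda_a$. Then (4.1) gives
$$\rho(t_1)\ge(\tfrac34-C\eta-C\theta^2)\lambda_a>\lambda_a/2 .$$
Thus $\|D(t_1)\|=\theta\sigma_a$. At that time,
$$\tfrac12\lambda_a\|D\|^2\le\langle D,WD\rangle=2\langle PDX^+,ND^T\rangle\le4\nu_a\|PDX^+\|\,\|D\| ,$$
so $\|PDX^+\|\ge\theta/8$. By (3.1) and (3.2),
$$\|P-P'\|\ge\|P(I-P')\|=\|PDX'^+\|\ge\theta/8-C\theta^2\ge\theta/16 .$$

On the other hand, $\|P_a-P'_a\|\le3\eta$ by (3.2). Each projection moves by at most $4\eta$, by Lemma 4.1. This is a contradiction once $11\eta<\theta/16$. ∎

**Lemma 4.3.** *With probability at least $1-\beta$, the Lebesgue measure of $\mathcal S$ is at most $\delta/(mn)$.*

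*Proof.* Fix $s=2^{-i}B$ with $i\ge0$, and set $\zeta=e^{-\ell(s)}$. Then
$$\zeta\le s/C_1\qquad\text{and}\qquad\zeta\le\delta\beta/(C_1Bmn).$$
Choose $h=2^{-l}\in(\zeta^5/2,\zeta^5]$. For a fixed $a\in[2h,1)$, we estimate the probability of the event
$$a\in\mathcal S,\qquad s<\sigma_a\le2s. \tag{4.3}$$

Choose a dyadic interval $[t_0,t_0+h]\subset[a-2h,a]$, and let $\Gamma$ be its coefficient in (2.2). Condition on all other coefficients. This determines the solution and $F$ up to time $t_0$. We may assume that (4.3) occurs for some $\Gamma$, so that $t_0<T^*$. Let $\xi$ be the vector (3.4) at time $t_0$. It does not depend on $\Gamma$.

Suppose that (4.3) occurs for both $\Gamma$ and $\Gamma+\alpha\xi$, where $0<|\alpha|\le2$. Call the solutions $X$ and $X'$. On $[t_0,a]$, both have $\|\dot X\|\le\|F\|\le\zeta^{-1}$, and hence $\sigma\ge s/2$. Assumption 2.1, (3.3), and (3.5) then give
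$$\kappa\le C\zeta^{-2},\qquad\|\dot F\|_2\le C\zeta^{-2},\qquad\|\dot N\|_2\le C\zeta^{-3},\qquad\|\dot W\|_{\rm op}\le C\zeta^{-4}.$$
So $P$, $Q$, and $W$ change by at most $C\zeta$ on this interval. Using (3.2) and the tangency of $\xi$ at $t_0$, we obtain
$$\dot D=\frac{\alpha\delta h^2}{\sqrt{mn}}\,\phi\Big(\frac{t-t_0}h\Big)\big(\xi+\mathcal O(\zeta)\big)+\mathcal O(\zeta^{-2}\|D\|),\qquad D(t_0)=0,$$
with absolute implied constants. Gronwall's inequality yields
$$D_a=\alpha w\big(\xi+\mathcal O(\zeta)\big),\qquad w=\frac{\delta h^3}{4\sqrt{mn}}\ge2\zeta^{16}.$$

In particular, $\|D_a\|\le\zeta^{15}\le\eta s$. A stalling interval has length at most one, so $\lambda_a\ge1$. Since $\xi$ is a leading eigenvector of $W(t_0)$, it follows that
$$\langle D_a,W_aD_a\rangle\ge(1-C\zeta)\lambda_a\|D_a\|^2 .$$
The same holds with $X$ and $X'$ exchanged. Their forcings agree after time $a$, so Lemma 4.2 applies. For either solution, $\Theta_a\ge100\log(1/\zeta)$. Hence
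$$|\alpha|\zeta^{16}\le\|D_a\|\le2s\,\zeta^{25}\le\zeta^{24}.$$

Thus the set of $\Gamma$ for which (4.3) occurs meets each line parallel to $\xi$ in a set of diameter at most $\zeta^8$. The ratio of the volumes of the unit balls in dimensions $mn-1$ and $mn$ is at most $\sqrt{mn}$. So (4.3) has probability at most $\sqrt{mn}\,\zeta^8\le\zeta^7$.

Finally, integrate over $a$, allow for the omitted times $a<2h$, and sum over $i$. With $\zeta_i=2^{-i}\zeta_0$,
$$\mathbb E\operatorname{meas}\mathcal S\le\sum_{i\ge0}(2\zeta_i^5+\zeta_i^7)\le\zeta_0\le\frac{\delta\beta}{mn}.$$
Markov's inequality completes the proof. ∎

Outside $\mathcal S$, the activity controls the normal component.

**Lemma 4.4.** *For every compact interval $I\subset[0,T^*)$,*
$$\int_{I\setminus\mathcal S}\frac{\nu^2}{\sigma\,\ell(\sigma)^4}\,dt\le C\int_I\frac f{\ell(\sigma)^2}\,dt+C\max_I\nu .$$

*Proof.* Take $a\in I\setminus\mathcal S$ with $\nu_a>0$ and $a<\max I$. Let $[a,b_a]$ be the longest quiet interval in $I$ starting at $a$. By Lemma 4.1,
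$$\int_a^{b_a}\frac{\nu^2}{\sigma\,\ell(\sigma)^4}\le C\frac{\nu_a}{\ell(\sigma_a)^3}.$$
Since $a\notin\mathcal S$, either $\int_a^{b_a}f=\eta^2\nu_a/\Theta_a$ or $b_a=\max I$. In the first case, the right-hand side is at most $C\int_a^{b_a}f/\ell(\sigma)^2$. In the second, it is at most $C\max_I\nu$.

The open intervals $(a,b_a)$ cover all but countably many of the points $a$. Any compact subset of their union has a minimal finite subcover. In that subcover, each point belongs to at most two intervals, and at most one interval ends at $\max I$. Sum over the subcover and exhaust the union by compact sets. ∎

## 5. An energy estimate

### 5.1. Derivation

We next show that the activity is proportional to the current error. The difficulty is that $F$ has size one. We must first remove the part of $F$ that merely transports the resolved solution.

Let $A(t)$ be the polynomial of degree at most $p$ that interpolates best rank-$k$ approximations of $\mathfrak X$ at the $p+1$ Chebyshev points of $[0,1]$. Its columns and rows lie in fixed subspaces of dimension $\bar k=k(p+1)$. By (2.4), we may assume $r\ge2\bar k$.

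At the nodes, $|A-A_0|\le2\varepsilon$. The Lebesgue constant bound [19] gives $|A-A_0|\le C\log(2p)\varepsilon$ on $[0,1]$. For a polynomial $M$ of degree at most $p$, the inequalities of Markov and Bernstein state that
$$|\dot M(t)|\le\min\Big(2p^2,\frac p{\sqrt{t(1-t)}}\Big)\max_{[0,1]}|M| .$$
They hold in any norm by duality. Therefore
$$\max|A-\mathfrak X|+\int_0^1|\dot A-\dot{\mathfrak X}|\le Cp\log(2p)\varepsilon,\qquad|\partial_t^j(A-\mathfrak X)|\lesssim\varepsilon\quad(j\le2). \tag{5.1}$$

The next lemma bounds variations through algebraic degree, in the spirit of Yomdin's method [21].

**Lemma 5.1.** *Let $\delta\le\gamma\le2$. There are smooth matrix functions $\Omega_1,\Omega_2,F_1$ with*
$$\dot A=\Omega_1A+A\Omega_2+F_1,$$
*and a partition of $[0,1]$ into $\lesssim1$ intervals, such that on each interval $J$, of length $\tau_J$,*
$$\max_J\|\Omega_i\|+\int_J\|\dot\Omega_i\|\lesssim\frac1{\tau_J}\quad(i=1,2),\qquad\max_J|F_1|+\int_J|\dot F_1|\lesssim\frac\gamma{\tau_J}.$$

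*Proof.* In orthonormal bases of the fixed subspaces, $A$ is a $\bar k\times\bar k$ matrix. All norms involved are then equivalent up to $\lesssim$, and $\|A\|,\|\dot A\|\lesssim1$. Solve the positive definite system
$$AA^T\Xi+\Xi A^TA+\gamma^2\Xi=\dot A ,$$
and put $\Omega_1=\Xi A^T$, $\Omega_2=A^T\Xi$, and $F_1=\gamma^2\Xi$. In singular bases of $A$, with singular values $a_i$,
$$\omega^2:=\|\Omega_1\|^2+\|\Omega_2\|^2+\gamma^{-2}\|F_1\|^2=\sum_{i,j}\frac{\dot A_{ij}^2}{a_i^2+a_j^2+\gamma^2}.$$

By Cramer's rule, $\omega^2$ and the entries of $\Omega_1,\Omega_2,F_1$ in the fixed bases are rational functions of $t$ of degree $\lesssim1$. A real rational function of degree $d\ge1$, on an interval without poles, has at most $2d$ monotone pieces. Its variation is thus at most $4d$ times its maximum modulus.

We claim that $\int_0^1\omega\lesssim1$. Write $\widehat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ for the symmetric dilation, and put $R_s=s(\widehat A-\mathrm is)^{-1}$ for $s>0$. Then
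$$\|\dot R_s\|^2=2\sum_{i,j}\frac{s^2\dot A_{ij}^2}{(a_i^2+s^2)(a_j^2+s^2)} .$$
Let $s$ range over $\gamma,2\gamma,4\gamma,\dots$, up to the first value exceeding $\max_t\|A\|_2$. There are $\lesssim1$ such values. For each pair $i,j$, one of them lies between $\max(a_i,a_j,\gamma)$ and twice that number. Hence $\omega\le\sqrt8\sum_s\|\dot R_s\|$.

The real and imaginary parts of the entries of $R_s$ are bounded by one and are rational of degree $\lesssim1$. So $\int_0^1\|\dot R_s\|\lesssim1$, which proves the claim.

Now cut $[0,1]$ wherever $\omega=2^j$ for an integer $j\ge0$, making no cuts if $\omega$ is constant. Since $\omega\lesssim1/\delta$, this produces $\lesssim1$ intervals. On each, $\max(1,\omega)$ varies by at most a factor of two. Therefore
$$\tau_J\max_J\omega\le2\int_0^1\max(1,\omega)\lesssim1 .$$
This bounds the maxima, and the variation bound for rational functions gives the integrals. ∎

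### 5.2. Analysis

Fix $T<T^*$, and set
$$\gamma=\varepsilon+\max_{t\le T}|X-\mathfrak X|,\qquad Y=X-A .$$
Then $|Y|\lesssim\gamma$ on $[0,T]$. Since $\operatorname{rank}A\le\bar k\le r/2$, Weyl's inequality and (2.1) give
$$\sigma\le\sigma_{r-\bar k}(Y)\le\frac{2c_r}r|Y|\lesssim\frac{c_r\gamma}r . \tag{5.2}$$
This is the gain from overapproximation.

**Lemma 5.2.** *Let $J$ be an interval from Lemma 5.1 for this $\gamma$, and let $I=J\cap[0,T]$. Then*
$$\max_I\nu+\int_I\frac f{\ell(\sigma)^2}\,dt\lesssim\frac{c_r\gamma}{\tau_J}.$$

*Proof.* **Removing the transport.** Put
$$\Delta=F-\dot A=\mathscr L(X,t)-\mathscr L(\mathfrak X,t)+G+\dot{\mathfrak X}-\dot A .$$
Then $|\Delta|\lesssim\gamma$, and
$$F=\Omega_1X+X\Omega_2+H,\qquad H=F_1+\Delta-\Omega_1Y-Y\Omega_2 .$$
It follows that $N=PHQ$, so $|N|\le|H|\lesssim\gamma/\tau_J$. This bounds $\nu$.

Since $\dot Y=\Delta-N$, we also have $|\dot Y|\lesssim\gamma/\tau_J$ and $|\dot X-\dot{\mathfrak X}|\lesssim\gamma/\tau_J$. By Assumption 2.1,
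$$|\dot\Delta|\le L|\dot X-\dot{\mathfrak X}|+(B^2+B)|X-\mathfrak X|+\delta+|\ddot{\mathfrak X}-\ddot A|\lesssim\gamma/\tau_J .$$
Together with Lemma 5.1, this gives
$$\max_I|H|+\int_I|\dot H|\lesssim\gamma/\tau_J. \tag{5.3}$$

**Bounding the activity by an energy.** In complete singular bases of $X$, with $\sigma_i=0$ for $i>r$, define
$$\mathcal E=\sum_{\min(i,j)\le r}\frac{H_{ij}^2}{\max(\sigma_i,\sigma_j)} .$$
Each of $\|PHX^+\|^2$, $\|X^+HQ\|^2$, and $\sigma^2\|X^+HX^+\|^2$ is at most $\mathcal E/\sigma$. Hence
$$\kappa\le3\sqrt{\mathcal E/\sigma}+2\|\Omega_1\|+2\|\Omega_2\|+B .$$
Differentiating $N=PHQ$ with (3.3) gives
$$\dot N=P\dot HQ-2PHX^+HQ-K_1^TN-NK_2^T-P\Omega_1(I-P)HQ-PH(I-Q)\Omega_2Q .$$
Moreover,
$$2\|PHX^+HQ\|_2\le2\sum_{j\le r}\frac{\|PHv_j\|\,\|QH^Tu_j\|}{\sigma_j}\le\mathcal E .$$
The two terms containing $N$ contribute at most $\kappa\nu$. Using (5.2) and (5.3), we conclude that
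$$f\lesssim\mathcal E+|\dot H|+c_r\gamma/\tau_J^2. \tag{5.4}$$

**Bounding the energy.** On $[-2B,2B]$, let $g(x)=\operatorname{sgn}(x)/\ell(|x|)$, with $g(0)=0$. Then $|g|\le1$, and $g'(x)=1/(|x|\,\ell(|x|)^2)$ decreases in $|x|$. For $\mu=\max(|x|,|x'|)>0$, the divided differences satisfy
$$\frac1{\mu\,\ell(\mu)^2}\le g[x,x']\le\frac4\mu . \tag{5.5}$$
For the upper bound, use $|g|\le1$ if $|x-x'|\ge\mu/2$, and use the derivative otherwise.

The nonzero eigenvalues of $\widehat X$ stay away from zero on $I$. We may therefore smooth $g$ near zero without changing $g(\widehat X)$. Work in an eigenbasis of $\widehat X$, with eigenvalues $h_i$. By the Daleckii–Krein formula [4, Ch. V], $\frac d{dt}g(\widehat X)$ is the entrywise product of $(g[h_i,h_j])$ and $\frac d{dt}\widehat X$. The latter matrix vanishes where $h_i=h_j=0$ and equals $\widehat F$ elsewhere.

With $\Omega=\operatorname{diag}(\Omega_1,\Omega_2^T)$, we have $\widehat F=\widehat H+\Omega\widehat X+\widehat X\Omega^T$. Thus
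$$\frac d{dt}\big\langle\widehat H,g(\widehat X)\big\rangle=\big\langle\dot{\widehat H},g(\widehat X)\big\rangle+\sum_{(h_i,h_j)\ne(0,0)}g[h_i,h_j]\,\widehat H_{ij}^2+\langle\widehat H,V\rangle . \tag{5.6}$$
Here $V_{ij}=g[h_i,h_j](\Omega_{ij}h_j+h_i\Omega_{ji})$, and $V_{ij}=0$ if $h_i=h_j=0$.

By (5.5), the sum in (5.6) is at least $2\mathcal E/\ell(\sigma)^2$. Also by (5.5), $\|V\|\le8\|\Omega\|$. The matrix $V$ has rank at most $4r$, while $g(\widehat X)$ has rank $2r$ and spectral norm at most one. Von Neumann's trace inequality and (2.1) give
$$|\langle\widehat H,V\rangle|\le32c_r\|\Omega\|\,|H|,\qquad|\langle\widehat M,g(\widehat X)\rangle|\le2c_r|M|\quad\text{for all }M .$$
Integrating (5.6) and using (5.3), we obtain
$$\int_I\frac{\mathcal E}{\ell(\sigma)^2}\lesssim\frac{c_r\gamma}{\tau_J}.$$
The lemma now follows from (5.4). ∎

## 6. Error accumulation

We first show that the normal component acts on the error through at most $\bar k$ directions.

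**Lemma 6.1.** *For almost every $t<T^*$, we have $\frac d{dt}|Y|\le|\Delta|+\bar k\nu$.*

*Proof.* Fix a time at which $|Y|$ is differentiable. Choose $S$ of dual norm at most one with $\langle S,Y\rangle=|Y|$. Replacing $S$ by $YY^+S$ preserves both properties, so we may assume that its columns lie in the range of $Y$.

The function $|Y(\cdot)|-\langle S,Y(\cdot)\rangle$ is minimal at this time. Hence $\frac d{dt}|Y|=\langle S,\Delta-N\rangle$. Since $PY=-PA$, the matrix $PS$ has rank at most $\bar k$. Also $\|S\|_2\le1$. Therefore $|\langle S,N\rangle|=|\langle PS,N\rangle|\le\bar k\nu$. ∎

*Proof of Theorem 2.3.* Work on the event where the conclusions of Lemmas 3.1 and 4.3 hold. It has probability at least $1-\beta$. Put $E(T)=\max_{t\le T}|X-\mathfrak X|$. Fix $T<T^*$, and let $\gamma=\varepsilon+E(T)$ as in section 5.2.

The function $x\,\ell(x)^4$ is increasing, and $\ell(\delta/r)\lesssim1$. By (5.2),
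$$\sigma\,\ell(\sigma)^4\le\max(\sigma,\delta/r)\,\ell(\delta/r)^4\lesssim c_r\gamma/r .$$
For each $I=J\cap[0,T]$, Cauchy–Schwarz and Lemmas 4.4 and 5.2 give
$$\int_{I\setminus\mathcal S}\nu\le\Big(\int_I\sigma\,\ell(\sigma)^4\Big)^{1/2}\Big(\int_{I\setminus\mathcal S}\frac{\nu^2}{\sigma\,\ell(\sigma)^4}\Big)^{1/2}\lesssim\Big(\frac{\tau_Jc_r\gamma}r\Big)^{1/2}\Big(\frac{c_r\gamma}{\tau_J}\Big)^{1/2}=\frac{c_r\gamma}{\sqrt r}.$$
There are $\lesssim1$ intervals, and $\int_{\mathcal S}\nu\le2B\delta/(mn)\lesssim\gamma/\sqrt r$. Hence, for an absolute constant $C$,
$$\bar k\int_0^T\nu\,dt\le\Lambda^{C}\frac{c_r}{\sqrt r}\,\gamma\le\frac{\varepsilon+E(T)}{2B}. \tag{6.1}$$
The last inequality follows from (2.4) when $C_*$ is large enough.

We have $|\Delta|\le L|X-\mathfrak X|+\delta+|\dot{\mathfrak X}-\dot A|$. Integrating Lemma 6.1, and using (5.1) and (6.1), yields
$$E(T)\le|X_0-\mathfrak X(0)|+Cp\log(2p)\varepsilon+L\int_0^TE(t)\,dt+\frac{E(T)}{2B}$$
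for every $T<T^*$. Absorb the last term, noting that $L/(1-\frac1{2B})\le L+1$. Gronwall's inequality gives (2.5) on $[0,T^*)$.

The error is thus at most $1/2$ there. By Lemma 3.1, the solution stays in a compact subset of $\mathscr M_r$, so it extends to $T^*$. If $T^*<1$, it would extend further with error less than one, contradicting the definition of $T^*$. Hence $T^*=1$. ∎

## 7. Conclusion

We have bounded the error of the randomly forced DO equations by the best rank-$k$ approximation error of the full-rank solution. For analytic solutions and under Assumption 2.1, the loss is logarithmic in accuracy and polynomial in rank. Smallness of the normal component, which the robust error theory assumes, is here a conclusion in the time-integrated form (6.1). The large curvature at small singular values helps the analysis: it makes stalling unstable at rate $\nu/\sigma$, and overapproximation keeps $\sigma$ far below the current error.

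Several limitations remain. The exponent $C_*$ is large and has not been optimized, so (2.4) is not a practical rule for choosing the rank. The constant $B$ enters that condition polynomially, so the result is not uniform in the mesh for stiff discretizations. For the Frobenius norm, $c_r=\sqrt r$ and the gain in (6.1) disappears. We do not know whether the theorem holds in that case, nor whether perturbing only the initial value would suffice. Finally, the theorem concerns the continuous-time equations. Carrying it over to DORK schemes, with time steps independent of the smallest singular value, is a natural next problem.
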